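# A short proof for Pareto optimal exchange with bounded exchange cycles

Claude

*Autonomous unpublished manuscript*

**Keywords:** Housing markets; Kidney exchange; Pareto optimality; Individual rationality; Serial dictatorship

## Abstract

We consider housing markets in which no exchange cycle may contain more than $L$ agents. Aziz showed that, under strict preferences, an individually rational allocation that is Pareto optimal subject to this bound can be found in time $O(n(n+m))$, where $n$ is the number of agents and $m$ is the number of acceptable agent–item pairs. We give a simpler, self-contained proof, for every $L$ and with the same running time. It uses a single loop and never keeps track of a partly built cycle or its length.

## 1. Introduction

In the housing market of Shapley and Scarf [8], every agent brings one item and leaves with one item. A reallocation splits into exchange cycles, and in applications such as kidney exchange these must be short [2]. Given a bound $L$ on their length, we want an allocation that respects the bound and has two further properties. It should be *individually rational*, so that nobody loses by taking part. It should also be *$L$-efficient*, so that no allocation respecting the bound Pareto dominates it.

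The main result of Aziz [3, Proposition 2] is that, for strict preferences and any $L$, such an allocation can be computed in time $O(n(n+m))$. His Priority Cycles Algorithm (PCA) grows a path from a starting agent, checking at each step that the path can be closed within the length that remains. It then removes the finished cycle and starts again. The proof follows this nested structure.

In this note, we prove the same result without that structure. The key observation is that once a taken item is struck off the other agents' lists, every cycle through its owner must also pass through the agent who took it. The graph therefore enforces the earlier choices by itself, and every agent can be asked the same question: *which is your best item on a cycle of length at most $L$?* Table 1 lists what this saves. In particular, the correctness proof involves no arithmetic on lengths, and so applies unchanged to any family of permitted cycles that lets agents keep their own items (Remark 1).

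**Table 1.** The two proofs compared.

| | Aziz [3] | This note |
|---|---|---|
| Algorithm | Two nested loops | One loop |
| Starting agent and partial cycle | Maintained | Not needed |
| Length test | Changes along the path | The same in every turn |
| Finished cycles | Detected and removed | No action needed |
| Proof of the cycle bound | Adding up path lengths | Look at the last agent of the cycle |
| Proof of efficiency | Induction over cycles, and over agents within each | Look at the first agent whose item differs |

## 2. Related work

The closest work is [3], and we know of no other proof of its main result. We take two ideas from it: the owner of the item just taken chooses next, and choices are tested by breadth-first search. Our algorithm is a reformulation of PCA (Remark 2). The contribution is the simpler formulation and proof, not a new allocation rule.

Passing the turn to the owner of a requested item goes back at least to the "you request my house – I get your turn" algorithm of Abdulkadiroğlu and Sönmez [1]. It is also used in the Chain Serial Dictatorship of Kitahara and Uno [7]. Neither bounds the length of cycles. Proving efficiency by looking at the first agent whose item differs is the standard argument for serial dictatorships (on these rules, see e.g. [9]).

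Other work on bounded cycles has different goals. Maximizing the number of agents who trade is NP-hard already for $L=3$ [2], and truthful approximation mechanisms for it are given in [6]. Balbuzanov [4] studies random mechanisms under strict preferences. Ekici and Yenmez [5] show that a bound below $n$ is incompatible with strategyproofness together with three weak rationality axioms. Our proof does not rely on any of the cited results.

## 3. Model and concepts

The agents are $N=\{1,\dots,n\}$. Items are named after their owners, so agent $j$ owns item $j$. Agent $i$ ranks the items by a weak order $\succsim_i$ with strict part $\succ_i$. Preferences are *strict* if no agent is indifferent between two distinct items.

An *allocation* is a permutation $x$ of $N$, where $x(i)$ is the item that $i$ receives. Its arcs $(i,x(i))$ form vertex-disjoint cycles. All cycles in this note are directed and simple, and a loop $(i,i)$ is a cycle of length one. An integer $L\ge 1$ is given as part of the input. A cycle is *short* if it has at most $L$ arcs, and an *$L$-allocation* is an allocation whose cycles are all short.

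An allocation $x$ is *individually rational* (IR) if $x(i)\succsim_i i$ for every $i$. An allocation $y$ *Pareto dominates* $x$ if $y(i)\succsim_i x(i)$ for every $i$, with strict preference for some $i$. An $L$-allocation is *$L$-efficient* if no $L$-allocation Pareto dominates it. It is *weakly $L$-efficient* if no $L$-allocation is strictly better for every agent.

The *exchange graph* has vertex set $N$ and an arc $(i,j)$ whenever $j\succsim_i i$. Thus every vertex has a loop, and an allocation is IR exactly when all its arcs belong to this graph. We write $m$ for the number of arcs. The graph in [3] has separate vertices for items, which changes $n+m$ by at most a constant factor.

## 4. Computing an individually rational and $L$-efficient allocation

Algorithm 1 gives each agent one turn, in which she takes an item for good.

---

**Algorithm 1**

**Input:** A housing market with strict preferences, and $L\ge1$. Initially, $G$ is the exchange graph.

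Repeat $n$ times:

1. Select an agent $i$ who has not had a turn, if possible one whose item has been taken.
2. Agent $i$ takes her most preferred item $j$ such that the arc $(i,j)$ lies on a short cycle of $G$. Set $x(i)=j$.
3. Delete from $G$ all arcs into $j$ except $(i,j)$.

---

**Proposition 1** (Aziz [3]). *For strict preferences and every integer $L\ge1$, an individually rational and $L$-efficient allocation can be computed in time $O(n(n+m))$.*

**Proof.** We run Algorithm 1. When $i$ takes an item, let $C_i$ be a short cycle of $G$ containing $(i,x(i))$. It enters $x(i)$ only by this arc, so it is still in $G$ at the end of her turn.

*Every agent can choose.* Only one item is taken per turn, so by Step 1 an agent whose item is taken while she is waiting goes next. Hence the selected agent either still has her loop, or equals $x(k)$ for the previous agent $k$ and lies on $C_k$. In both cases she lies on a short cycle of $G$.

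*The outcome is an IR $L$-allocation.* By Step 3 no item is taken twice, so $x$ is an allocation. It is IR because it uses arcs of the exchange graph. Let $C$ be a cycle of $x$, and let $i$ be the last agent of $C$ to choose. At the end of her turn, the only arcs entering vertices of $C$ are those of $C$. Tracing $C_i$ backwards from $i$ therefore gives $C_i=C$, so $C$ is short.

*The outcome is $L$-efficient.* Suppose that an $L$-allocation $y$ Pareto dominates $x$. Then $y$ is IR, so its arcs are initially in $G$. Let $i$ be the first agent to take an item $x(i)\ne y(i)$. Each earlier agent took the item she gets in $y$, so no arc of $y$ was deleted before $i$'s turn. As the cycles of $y$ are short, $i$ could have taken $y(i)$. Since preferences are strict, $x(i)\succ_i y(i)$, a contradiction.

*Running time.* An arc $(i,j)$ lies on a short cycle exactly when the distance from $j$ to $i$ is less than $L$. One breadth-first search from $i$ along reversed arcs finds all distances to $i$. So each of the $n$ turns takes time $O(n+m)$, after $O(n^2)$ time to build $G$. $\square$

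The result of [3] for preferences with ties follows by the same tie-breaking argument as there.

**Corollary 1** (Aziz [3]). *For weak preferences and every integer $L\ge1$, an individually rational and weakly $L$-efficient allocation can be computed in polynomial time.*

**Proof.** Break all ties and apply Proposition 1. The outcome is also IR for the original preferences. An $L$-allocation that every agent strictly prefers to it would still be strictly preferred after the ties are broken, contradicting Proposition 1. $\square$

**Remark 1.** Apart from the running time, the proof of Proposition 1 uses just one fact about short cycles, namely that loops are short. So fix any family of permitted cycles that contains all loops, and read "permitted" for "short". Under strict preferences, Algorithm 1 then returns an IR allocation that is Pareto optimal among the allocations made of permitted cycles. It runs in polynomial time whenever the test in Step 2 does.

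For example, each agent $k$ may have her own bound $L_k\ge1$ on the length of her cycle. An arc then lies on a permitted cycle exactly when, for some $\ell\le n$, it lies on a cycle of length at most $\ell$ among the agents $k$ with $L_k\ge\ell$. This takes at most $n$ searches per turn.

**Remark 2.** Suppose that Step 1 selects the smallest index whenever it has a choice. By tracing backwards as in the proof, every cycle through the selected agent avoids the finished cycles and contains the whole path of choices leading to her. Step 2 thus asks for her best item from which this path can be closed into a short cycle, which is the choice intended in PCA.

In PCA, however, one must add the condition that the return path avoids the agents already on the path, other than the first. Line 7 of Algorithm 1 in [3] does not state this. Take $L=4$ and the preferences

$$2\succ_1 1\succ_1 3,\qquad 3\succ_2 1\succ_2 2,\qquad 2\succ_3 3\succ_3 1 .$$

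After agent 1 takes item 2, that line, read literally, lets agent 2 take item 3 on account of the return path $3\to2\to1$. The cycle can then no longer be closed. Our formulation needs no extra condition, because Step 3 has already deleted the arc $(3,2)$.
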